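# Stabilized SQP for equality constraints: a short proof of superlinear convergence near a noncritical multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Solodov (Math Program 133:93–120, 2012) proved that, for problems with equality constraints only, the primal-dual iterates of stabilized sequential quadratic programming (sSQP) converge superlinearly when started near a stationary point and an associated noncritical Lagrange multiplier. The stabilization parameter is the residual of the optimality system, and the data are twice differentiable, with second derivatives continuous at the stationary point. Neither a constraint qualification nor second-order sufficiency is assumed. The original proof uses Hoffman's lemma, a matrix lemma of Finsler–Debreu type, four arguments by contradiction, and Fischer's convergence theorem for generalized equations. We give a short direct proof of the same theorem that uses none of these. Noncriticality enters once, as a lower bound for one fixed matrix. A single estimate then shows both that the subproblem is solvable and that the step is bounded by a multiple of the residual. Convergence follows by summing a geometric series.

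**Keywords** Equality-constrained optimization · Stabilized SQP · Noncritical multiplier · Error bound · Superlinear convergence

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05

## 1 Introduction

We are concerned with the optimization problem

$$
\text{minimize}_x\ f(x)\quad\text{subject to}\quad h(x)=0. \tag{1}
$$

Throughout, $f:\mathbf R^n\to\mathbf R$ and $h:\mathbf R^n\to\mathbf R^l$ are twice differentiable in a neighborhood of a point $\bar x$, and $f''$ and $h''$ are continuous at that point.

Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$ be the Lagrangian, and write $u=(x,\lambda)$. The Lagrange optimality system of (1) is $\Phi(u)=0$, and $\sigma(u)$ is its residual, where

$$
\Phi(u)=\begin{pmatrix}\dfrac{\partial L}{\partial x}(x,\lambda)\\[2mm] h(x)\end{pmatrix},\qquad \sigma(u)=\|\Phi(u)\|. \tag{2}
$$

The Lagrange multipliers associated with $\bar x$ form the set $\mathcal M=\{\lambda\in\mathbf R^l\mid\Phi(\bar x,\lambda)=0\}$. We assume that $\bar x$ is stationary, that is, $\mathcal M\ne\emptyset$, and put $\mathcal S=\{\bar x\}\times\mathcal M$. The rank of $h'(\bar x)$ is arbitrary, so the multiplier need not be unique.

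The stabilized sequential quadratic programming method (sSQP) passes from $u^k=(x^k,\lambda^k)$ to a stationary point $u^{k+1}$ of a quadratic program in the primal-dual variables. For problem (1), this amounts to solving the linear system

$$
A(u^k)(u^{k+1}-u^k)=-\Phi(u^k),\qquad
A(u)=\begin{pmatrix}\dfrac{\partial^2L}{\partial x^2}(x,\lambda)&(h'(x))^T\\[2mm] h'(x)&-\sigma(u)I\end{pmatrix}; \tag{3}
$$

see [7, (13)–(15)]. If $\sigma(u^k)=0$, then $u^k$ already solves the optimality system, and we take the solution $u^{k+1}=u^k$ of (3).

Wright [8] introduced sSQP to retain fast local convergence for degenerate constraints. His assumptions were weakened by Hager [3], Fischer [2], and Fernández and Solodov [1]; the last of these works needs only the second-order sufficient condition (SOSC). For problem (1), Izmailov and Solodov [7, Theorem 1] replaced SOSC by the weaker requirement that the reference multiplier be noncritical (Definition 1 below). Their theorem is the subject of this paper.

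The proof in [7] has four parts:

1. The distance to $\mathcal S$ is bounded by a multiple of $\sigma$, through a limiting argument and Hoffman's lemma [7, Proposition 1].
2. The matrix $A(u)$ is shown to be nonsingular off $\mathcal S$, by eliminating the dual variable and applying a specially developed lemma of Finsler–Debreu type [7, Lemmas 1 and 2].
3. The step is estimated by another limiting argument [7, Proposition 2].
4. Convergence and its rate are obtained from Fischer's theorem on generalized equations with nonisolated solutions [2, Theorem 1].

Recent work continues to rely on these tools. Hang and Sarabi [4] extend the result, within Fischer's framework, to polyhedral composite problems satisfying a relative interior condition. Wu, Wang and Hu [9, Proposition 2.1] show that the primal error bound suffices to bound the step to any nearby solution of the subproblem. For the existence of such a solution under noncriticality, they invoke parts 2 and 3 above.

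Our objective is a simpler, self-contained proof of [7, Theorem 1] under its original assumptions. It is given in Sect. 2 and rests on three observations. First, noncriticality can be written as an inequality for one fixed matrix, after which no limiting arguments are needed. Second, if the right-hand side of (3) is multiplied by a scalar $t$, then nonsingularity and the step bound become the cases $t=0$ and $t=1$ of one estimate. Part 2 thus disappears. Third, measuring progress by the residual makes the dual error bound unnecessary and gives convergence directly.

Several ingredients come from earlier work. Projecting the linearized constraints onto $(\operatorname{im}h'(\bar x))^\perp$ is a device from the proof of [7, Proposition 2]. A related splitting, by the singular-value decomposition, appears in [8]. The description of noncriticality through the null space of the Jacobian is developed for general equations in [6]. The final summation is customary for methods converging to nonisolated solutions; see [2, 10].

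We end this section with notation and two facts from calculus. Vector norms are Euclidean, matrix norms are the induced ones, and $[u,\tilde u]$ is the segment joining $u$ and $\tilde u$. The mapping $\Phi$ is differentiable wherever $x$ is near $\bar x$. On any segment in that region, and for any matrix $T$, the mean-value theorem gives

$$
\|\Phi(\tilde u)-\Phi(u)-T(\tilde u-u)\|\le\sup_{w\in[u,\tilde u]}\|\Phi'(w)-T\|\,\|\tilde u-u\|. \tag{4}
$$

Moreover, $\Phi'$ is continuous at each point of $\mathcal S$, and $A(u)$ differs from $\Phi'(u)$ only in the block $-\sigma(u)I$. Hence, for every $u^*\in\mathcal S$,

$$
\Phi'(u)\to\Phi'(u^*)\quad\text{and}\quad A(u)\to\Phi'(u^*)\qquad\text{as }u\to u^*. \tag{5}
$$

## 2 Local convergence near a noncritical multiplier

The following notion is due to Izmailov [5]; see also [7, Definition 1].

**Definition 1** A multiplier $\bar\lambda\in\mathcal M$ is *noncritical* if $\xi=0$ is the only vector satisfying

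$$
h'(\bar x)\xi=0,\qquad \frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda)\xi\in\operatorname{im}(h'(\bar x))^T.
$$

Fix $\bar\lambda\in\mathcal M$, and set $\bar u=(\bar x,\bar\lambda)$ and

$$
K=\Phi'(\bar u)=\begin{pmatrix}\dfrac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda)&(h'(\bar x))^T\\[2mm] h'(\bar x)&0\end{pmatrix}.
$$

Let $P$ be the orthogonal projector in $\mathbf R^l$ onto $\ker(h'(\bar x))^T=(\operatorname{im}h'(\bar x))^\perp$. We begin by turning Definition 1 into an inequality.

**Lemma 1** *If $\bar\lambda$ is noncritical, then there is $\gamma>0$ such that*

$$
\|\xi\|+\|\eta-P\eta\|\le\gamma\|Kv\|\qquad\forall\,v=(\xi,\eta)\in\mathbf R^n\times\mathbf R^l. \tag{6}
$$

*Proof* Since $K(0,P\eta)=0$, neither side of (6) changes when $\eta$ is replaced by $\eta-P\eta$. We may therefore restrict $v$ to $\mathbf R^n\times\ker P$. This subspace is finite-dimensional, so it suffices to show that $K$ is injective on it. If $Kv=0$, then $\xi=0$ by Definition 1. Hence $(h'(\bar x))^T\eta=0$, and so $\eta=P\eta=0$. $\square$

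Applying (6) to $u-\bar u$ gives the primal part of the error bound in [7, Proposition 1], which is the only part we need.

**Proposition 1** *If $\bar\lambda$ is noncritical, then for all $u=(x,\lambda)$ near $\bar u$,*

$$
\|x-\bar x\|\le2\gamma\,\sigma(u). \tag{7}
$$

*Proof* The mapping $\Phi(\bar x,\cdot)$ is affine and vanishes at $\bar\lambda$, so $\Phi(\bar x,\lambda)=K(0,\lambda-\bar\lambda)$. Thus, by (4) and (5), for $u$ near $\bar u$,

$$
\|\Phi(u)-K(u-\bar u)\|=\|\Phi(x,\lambda)-\Phi(\bar x,\lambda)-K(x-\bar x,0)\|\le\frac1{2\gamma}\|x-\bar x\|.
$$

Now (6) gives $\|x-\bar x\|\le\gamma\|K(u-\bar u)\|\le\gamma\sigma(u)+\frac12\|x-\bar x\|$, and (7) follows. $\square$

We next apply (6) to the step. The only component that (6) does not control is $P\eta$, and the stabilizing block of $A(u)$ supplies a bound for it.

**Proposition 2** *If $\bar\lambda$ is noncritical, then there is $C>0$ such that, for all $u$ near $\bar u$ with $\sigma(u)>0$, the matrix $A(u)$ is nonsingular and*

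$$
\|(A(u))^{-1}\Phi(u)\|\le C\sigma(u). \tag{8}
$$

*Proof* Write $\sigma=\sigma(u)$. Since $h(\bar x)=0$ and $Ph'(\bar x)=0$, twice differentiability gives $Ph'(x)=O(\|x-\bar x\|)$ and $Ph(x)=O(\|x-\bar x\|^2)$. By (7), there is $a>0$ such that, for all $u$ near $\bar u$,

$$
\|Ph'(x)\|\le a\sigma,\qquad\|Ph(x)\|\le a\sigma^2. \tag{9}
$$

Put $b=(1+a)\gamma$. By (5), we also have $b\|K-A(u)\|\le1/2$ for all $u$ near $\bar u$.

Take such a $u$ with $\sigma>0$, and let $v=(\xi,\eta)$ and $t\ge0$ satisfy $A(u)v=-t\Phi(u)$. The second block row of this equation reads

$$
\sigma\eta=h'(x)\xi+th(x).
$$

Applying $P$, dividing by $\sigma$ and using (9), we get $\|P\eta\|\le a\|\xi\|+at\sigma$. Together with (6) and the identity $Kv=(K-A(u))v-t\Phi(u)$, this yields

$$
\|v\|\le\|\xi\|+\|\eta-P\eta\|+\|P\eta\|\le b\|Kv\|+at\sigma\le\tfrac12\|v\|+(a+b)t\sigma.
$$

Hence $\|v\|\le Ct\sigma$, where $C=2(a+b)$. For $t=0$, this says that the square matrix $A(u)$ has trivial null space. For $t=1$, it is (8). $\square$

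We can now prove the theorem of Izmailov and Solodov.

**Theorem 1** *Let $f$ and $h$ be twice differentiable near a stationary point $\bar x$ of (1), with second derivatives continuous at $\bar x$, and let $\bar\lambda\in\mathcal M$ be noncritical.*

*Then for every $u^0=(x^0,\lambda^0)$ sufficiently near $\bar u=(\bar x,\bar\lambda)$, iteration (3), with the zero step taken when $\sigma(u^k)=0$, defines a unique sequence $\{u^k\}$. This sequence converges to a point $u^*=(\bar x,\lambda^*)$ with $\lambda^*\in\mathcal M$, and $\lambda^*\to\bar\lambda$ as $u^0\to\bar u$. Moreover,*

$$
\|u^{k+1}-u^*\|=o(\operatorname{dist}(u^k,\mathcal S))\qquad\text{as }k\to\infty. \tag{10}
$$

*In particular, both $\|u^k-u^*\|$ and $\operatorname{dist}(u^k,\mathcal S)$ tend to zero Q-superlinearly.*

*Proof* By Proposition 2, each $u$ near $\bar u$ has a uniquely defined successor $u^+$, and $\Phi(u)+A(u)(u^+-u)=0$. From (8), and from (4) with $T=A(u)$, we obtain

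$$
\|u^+-u\|\le C\sigma(u),\qquad\sigma(u^+)\le\omega(u)\sigma(u), \tag{11}
$$

where

$$
\omega(u)=C\sup_{w\in[u,u^+]}\|\Phi'(w)-A(u)\|.
$$

As $u\to\bar u$, we have $u^+\to\bar u$, and so $\omega(u)\to0$ by (5). Choose $\delta>0$ such that, whenever $\|u-\bar u\|\le\delta$, the point $u^+$ is uniquely defined, (7) and (11) hold, and $\omega(u)\le1/2$.

Set $\rho(u)=\|u-\bar u\|+2C\sigma(u)$, and note that $\rho(u)\to0$ as $u\to\bar u$. If $\rho(u)\le\delta$, then (11) gives

$$
\rho(u^+)\le\|u-\bar u\|+C\sigma(u)+C\sigma(u)=\rho(u).
$$

Let $\rho(u^0)\le\delta$. By induction, all iterates are uniquely defined and satisfy $\rho(u^k)\le\rho(u^0)$, and the residuals $\sigma_k=\sigma(u^k)$ satisfy $\sigma_{k+1}\le\sigma_k/2$. Consequently, $\sum_{j\ge k}\|u^{j+1}-u^j\|\le2C\sigma_k$, so $\{u^k\}$ has a limit $u^*=(x^*,\lambda^*)$, and

$$
\|u^k-u^*\|\le2C\sigma_k\qquad\forall\,k. \tag{12}
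$$

By continuity, $\sigma(u^*)=0$. Hence $x^*=\bar x$ by (7), and $\lambda^*\in\mathcal M$. Also, $\|\lambda^*-\bar\lambda\|\le\rho(u^0)\to0$ as $u^0\to\bar u$.

For the rate, apply (5) at $u^*$. Both ends of $[u^k,u^{k+1}]$ tend to $u^*$, so $\omega(u^k)\to0$. By (11) and (12),

$$
\|u^{k+1}-u^*\|\le2C\sigma_{k+1}\le2C\omega(u^k)\sigma_k=o(\sigma_k). \tag{13}
$$

Finally, $\Phi$ vanishes on $\mathcal S$ and, by (4) and (5), is Lipschitz-continuous near $u^*$. Thus $\sigma_k=O(\operatorname{dist}(u^k,\mathcal S))$, which proves (10). The last assertion follows because $\operatorname{dist}(u^k,\mathcal S)\le\|u^k-u^*\|$ for every $k$. $\square$

*Remark 1* If $f''$ and $h''$ are Lipschitz-continuous near $\bar x$, then $\omega(u^k)=O(\|u^{k+1}-u^k\|+\sigma_k)=O(\sigma_k)$. In that case, (13) shows that the rate is Q-quadratic.

## 3 Concluding remarks

We have proved the local convergence theorem of [7] for equality-constrained sSQP, with unchanged assumptions, using only linear algebra and elementary differential calculus. Noncriticality bounds every component of the step except the one parallel to the multiplier set. Stabilization bounds that remaining component, because $Ph$ vanishes to second order at $\bar x$.

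Two restrictions in Theorem 1 cannot be removed in general. With inequality constraints, the subproblems may have no stationary points arbitrarily near a solution of the optimality system whose multiplier is noncritical [7, Examples 1 and 2]. The rate also has to be stated for the primal-dual sequence: the primal iterates alone may fail to converge Q-superlinearly, even with linearly independent constraint gradients and SOSC [9, Theorem 3.1].
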